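\documentclass[a4paper,11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\CG}{\mathcal{G}}
\newcommand{\CX}{\mathcal{X}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\CL}{\mathcal{L}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\CE}{\mathcal{E}}
\newcommand{\CR}{\mathcal{R}}
\newcommand{\sP}{\mathsf{P}}
\newcommand{\sQ}{\mathsf{Q}}
\newcommand{\nb}{\mathsf{b}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Av}[1]{\langle #1\rangle}

\title{Universal bulk level dynamics of the uni-modular ensemble\\ on tree-like expanders and on the complete graph}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

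\begin{abstract}
We study how the eigenvalues of a Hermitian matrix with independent uniform $U(1)$ entries on the edges of a graph move when the phases are varied. The graph is deterministic and has $N$ vertices. It is either complete, or a regular two-sided expander of fixed degree $d\ge3$ whose balls of some radius $\gg\sqrt{\log N\log\log N}$ contain at most one cycle. At every fixed bulk energy, and on the scale of the mean spacing, we prove that under stationary Brownian motion of the phases the levels converge to Dyson's sine process, with an explicit time scale. We also prove that along all but a vanishing fraction of directions in the torus of phases the levels, their velocities and their curvatures have the parametric statistics of the GUE. For fixed degree, the main step shows that $U(1)$ gauge invariance and expansion force an approximate non-abelian gauge invariance, which makes the eigenvectors locally Gaussian.
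\end{abstract}

\section{Introduction}

Let $\Gamma$ be a simple $d$-regular graph with $N$ vertices and adjacency matrix $A$. The uni-modular ensemble (UME) on $\Gamma$ consists of the Hermitian matrices $M=M(\Phi)$ with elements
\begin{equation}
M_{xy}=A_{xy}\,e^{i\phi_{xy}},\qquad \phi_{yx}=-\phi_{xy},
\end{equation}
where the phases $\Phi=\{\phi_{xy}\}$ of different edges are independent and uniform on $[0,2\pi)$. We compare it with the Gaussian unitary ensemble (GUE), normalised by $\E H_{\alpha\beta}H_{\gamma\delta}=\delta_{\alpha\delta}\delta_{\beta\gamma}$.

Joyner, Smilansky and Weidenm\"uller \cite{JSW} studied the UME on the complete graph. Following Dyson \cite{Dy}, they let the phases perform Brownian motion. This motion is not unitarily invariant, so it induces no closed equation for the spectrum. They showed that finitely many Chebyshev traces nevertheless have approximately the drift and diffusion of an Ornstein--Uhlenbeck process. We ask whether Dyson's motion also governs the \emph{individual levels}. The question is sharpest for the magnetic graphs of fixed degree introduced in \cite{OGS,OS}. There the noise has only $dN/2$ components, against $N^2$ in Dyson's model.

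The rest of this section describes the random-matrix predictions and our results. Section~\ref{s:graph} proves a local law by means of non-backtracking walks. Section~\ref{s:gauge} uses gauge invariance, which \cite{JSW} mention at the end as an unexploited feature, to determine the eigenvector statistics. Section~\ref{s:loop} treats the spectrum at a single point of the torus, and Section~\ref{s:susy} constructs the limit by a Grassmann integral. The theorems are proved in Section~\ref{s:motion}.

\subsection{Level dynamics in random-matrix theory}

Let $H_0,\dots,H_k$ be independent GUE matrices of size $n$. As $n\to\infty$, the spectra of
\begin{equation}\label{gue}
\sqrt n\,H_0+\tau\cdot H=\sqrt n\,H_0+\tau_1H_1+\dots+\tau_kH_k
\end{equation}
at finitely many points $\tau\in\R^k$ converge jointly in law to point processes $\mathsf S_\tau$ (see Lemma~\ref{l:limit}). Convergence of spectra always refers to the vague topology. Each $\mathsf S_\tau$ is the sine process of density $1/\pi$.

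Taking $\tau=(\sqrt{t_1},\sqrt{t_2-t_1},\dots,\sqrt{t_j-t_{j-1}},0,\dots,0)$ gives Hermitian Brownian motion at the times $n+t_j$. The limit is \emph{Dyson's sine process}, the determinantal process in space and time with kernel \cite{KT}
\begin{equation}\label{ext}
\mathcal K(t,x;t',x')=\begin{cases}\ \ \frac1\pi\int_0^1e^{y^2(t'-t)/2}\cos y(x-x')\,dy,&t\le t',\\[3pt] -\frac1\pi\int_1^\infty e^{y^2(t'-t)/2}\cos y(x-x')\,dy,&t>t'.\end{cases}
\end{equation}

Simons and Altshuler \cite{SA} predicted that, after rescaling the parameter, the family $\mathsf S_\tau$ describes the response of chaotic and disordered spectra without time-reversal symmetry. The associated law of level curvatures was proposed in \cite{ZD} and computed for the GUE in \cite{vO}. For magnetic regular graphs, Oren and Smilansky \cite{OS} supported GUE statistics by numerics and by the diagonal approximation. Rigorous results for dense matrices include the edge limit of time-dependent Wigner matrices \cite{So} and the decorrelation of bulk spectra at well-separated parameter values \cite{CES}.

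At fixed degree, bulk universality for the adjacency matrix of a \emph{random} regular graph was proved recently by He, Huang and Wang \cite{HHW} and by OpenAI \cite{OA}. These are statements about a single spectrum. Their proofs use the randomness of the graph, through edge switchings and the entropy method of \cite{BS}, and neither tool is available on a prescribed graph. Known results for prescribed tree-like graphs, such as quantum ergodicity on expanders \cite{AL} and norm bounds for random signings \cite{MOP}, concern much coarser spectral scales.

\subsection{Level dynamics of the UME}

We consider sequences of graphs of one of two kinds.
\begin{itemize}
\item[(S)] The degree $d\ge3$ is fixed. On functions of zero sum $\|A\|\le d-c_0$, with $c_0>0$ fixed. Every ball of radius $\varrho=\varrho_N$ contains at most one cycle, where $\varrho/\sqrt{\log N\log\log N}\to\infty$.
\item[(C)] The graph is complete, $d=N-1$.
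\end{itemize}
Case (S) contains the non-bipartite Ramanujan graphs of \cite{LPS} and asymptotically almost every $d$-regular graph \cite{Fr,LS}. We never average over the graph.

Put $q=d-1$, and choose an energy $E$ with $E/(2\sqrt q)$ fixed in $(-1,1)$. Define
\begin{equation}\label{const}
\rho=\frac{d\sqrt{4q-E^2}}{2\pi(d^2-E^2)},\qquad \kappa=\pi^2\rho^2\,\frac{d^2-E^2}{d},\qquad X(\Phi)=\pi\rho N\big(M(\Phi)-E\big).
\end{equation}
Here $\rho$ is the Kesten--McKay density at $E$. The eigenvalues of $M$ and $X$ are denoted by $\lambda_\alpha$ and $x_\alpha$, and the orthonormal eigenvectors by $\psi_\alpha$.

Let $\nb=(\nb_1,\dots,\nb_k)$ be $k$ directions in the torus. Their components $\nb_{j,xy}=-\nb_{j,yx}$ are independent standard Gaussians, independent of $\Phi$. Set
\[
X_\tau=X\big(\Phi+\tau\cdot\nb/\sqrt{\kappa N}\big),\qquad\tau\in\R^k .
\]

\begin{theorem}[Parametric statistics]\label{t:par}
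Assume (S) or (C), fix $k$, and let $N\to\infty$.
\begin{enumerate}
\item[(i)] At any finite set of values of $\tau$, the spectra of $X_\tau$ converge jointly in law to the $\mathsf S_\tau$.
\item[(ii)] Let $k=1$. The levels in a bounded interval, marked by their first two derivatives at $\tau=0$, converge in law to
\[
\Big(x_\alpha,\ H_{\alpha\alpha},\ 2\lim_{R\to\infty}\sum_{\beta\ne\alpha,\ |x_\beta|\le R}\frac{|H_{\alpha\beta}|^2}{x_\alpha-x_\beta}\Big),
\]
where now $(x_\alpha)$ is the sine process and $H$ is an independent infinite GUE matrix. This is also the limit for (\ref{gue}).
\item[(iii)] Both statements hold with the directions frozen: the conditional laws given $\nb$ converge weakly, in probability, to the same limits.
\end{enumerate}
\end{theorem}

\begin{theorem}[Brownian motion]\label{t:bm}
Assume (S) or (C). Let the phases start from the uniform distribution and perform independent Brownian motions of variance $2$ per unit time, as in \cite{JSW}. Let $X^t$ be the matrix $X$ at time $t/(2\kappa N)$. Then the spectrum of $X^t$ converges to Dyson's sine process (\ref{ext}) in finite-dimensional distributions. For $f\in C_c^\infty(\R)$ the processes $\Tr f(X^t)$ converge in law for the uniform topology on bounded time intervals.
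\end{theorem}

Several ideas are borrowed. Randomising the boundary of a ball to prove a local law goes back to \cite{BHY}. The route from Gaussian eigenvectors to loop equations appears in \cite{HHW}, and we rely on the characterisation theorem of Bourgade and Huang \cite{BH}. The idea that many local perturbations act on a spectral window as a Gaussian matrix appears, for switchings, in \cite{OA}.

\subsection{Conventions}

Until Section~\ref{s:complete} we assume (S). Fix an integer $r$ with
\[
\sqrt{\log N\log\log N}\ll r\ll\varrho,\qquad\text{and put}\qquad K=q^r .
\]
Any such $K$ is called \emph{admissible}. Since $\varrho=O(\log N)$, we have $K=N^{o(1)}$ and $\log N=K^{o(1)}$. Constants $c,C$ do not depend on $N$. The symbol $O(K^{-\infty})$ means $O(K^{-D})$ for every $D$. A probability is \emph{overwhelming} if it is $1-O(N^{-D})$ for every $D$. The functions of $\Phi$ that we integrate are bounded by powers of $N$, so the complements of such events can be ignored.

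\section{Graph-theoretical approach to the Green function}\label{s:graph}

\subsection{Non-backtracking walks}

A directed edge $e=(e^-,e^+)$ has reverse $\hat e$ and phase $\xi_e=M_{e^-e^+}$. Put $\Xi=\mathrm{diag}(\xi_e)$. The Hashimoto matrix has $Y_{ef}=1$ if $e^+=f^-$ and $f\neq\hat e$, and $Y_{ef}=0$ otherwise. All walks are non-backtracking. The random walk has transition matrix $P=Y/q$, and $P^\infty$ is the projection on constants.

Let $G(z)=(z-M)^{-1}$, and let $u=u(z)$ solve $qu^2-zu+1=0$ with $|u|<q^{-1/2}$. The Green function of the $d$-regular tree $\T$ is $g(a,b)=g_0u^{|ab|}$, where $g_0=u/(1-u^2)$ and $|ab|$ is the distance. We work with
\[
Z=uY(1-u\Xi Y)^{-1}.
\]
For large $|z|$, $Z_{ef}$ is the sum of $u^k\xi_{e_1}\cdots\xi_{e_{k-1}}$ over the walks $e=e_0,e_1,\dots,e_k=f$ with $k\ge1$. Identities between such sums extend by analytic continuation. Let $Z^0$ be the part with $k\le r$.

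Put $S_{xe}=\delta_{x,e^-}$, $T_{ex}=\delta_{e^+,x}$, $\mathsf J_{ef}=\delta_{\hat e,f}$ and $\Upsilon=(1+u\Xi\mathsf J)^{-1}=(1-u\Xi\mathsf J)/(1-u^2)$. Then $Y=TS-\mathsf J$ and $1-uS\Upsilon\Xi T=g_0(z-M)$. Woodbury's formula gives the resolvent form of the Bass identity used in \cite{OGS,JSW}:
\begin{equation}\label{bass}
(1-u\Xi Y)^{-1}=\Upsilon+(1-u^2)\Upsilon\Xi T\,G\,S\Upsilon,\qquad G=g_0\,(1+uM+uS\Xi Z\Xi T).
\end{equation}

A set $\mathcal A$ of directed edges is \emph{$s$-free} if distinct walks $e_0,\dots,e_k$ with $e_0\in\mathcal A$ and $0\le k\le s$ end on distinct undirected edges. Its descendants of generation $j\le s$ then form an $(s-j)$-free set.

\begin{lemma}\label{l:geo}
\begin{enumerate}
\item[(a)] Two vertices are joined by at most two walks of any given length $\le\varrho$. In a graph whose components have at most one cycle this holds for all lengths.
\item[(b)] If $r_1=o(\varrho)$, the fraction of vertices with a cycle in their ball of radius $r_1$ is $O(K^{-\infty})$.
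\item[(c)] $\|P^t-P^\infty\|\le Ce^{-ct}$.
\item[(d)] Let $r\le s\le20r$ and $t\ge5s$. Except with probability at most $K^{-2}$, two independent random walks with arbitrary starting edges are at time $t$ on distinct edges that form an $s$-free set.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) A walk is determined by its ends, its length and the sense in which it follows the cycle.

(b) Cycles of length $\le2r_1+1$ have disjoint $\varrho/3$-neighbourhoods, each with at least $cq^{\varrho/3}$ vertices. Only $O(r_1q^{r_1})$ of these vertices lie within distance $r_1$ of the cycle.

(c) Take $\Xi=1$ in (\ref{bass}). All factors preserve functions of zero sum. On these, $G=u(1-uA+qu^2)^{-1}$ is analytic and bounded for $|u|\le(1+c)/q$. Apply Cauchy's estimate to the coefficient of $u^t$.

(d) By the Markov property we may take $t=5s$. By (a), each edge has probability at most $2q^{-5s}$. A reachable edge that is not $s$-free lies within distance $s+1$ of the unique nearby cycle, which then has length $O(s)$. There are $O(sq^s)$ such edges. If both edges are $s$-free, the conclusion can fail only if they are within distance $2s+2$. The total probability is $O(q^{-3s})$.
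\end{proof}

\subsection{The local law}

\begin{prop}\label{p:local}
With overwhelming probability, uniformly for $\Re z$ in a compact subset of $(-2\sqrt q,2\sqrt q)$ and $K/N\le\Im z\le2q^2$,
\[
\Lambda(z):=\max_{e,f}|Z_{ef}-Z^0_{ef}|\le K^{-1/2+o(1)}.
\]
\end{prop}

\begin{proof}
For $\Im z=2q^2$ we have $|u|\le1/(2q^2)$, so $\Lambda\le K^{-1}$. By (\ref{bass}), $\Lambda$ has Lipschitz constant $O(N^2)$. We descend through a grid of mesh $N^{-5}$. It is then enough to show, for fixed $z$ and with overwhelming probability, that $\Lambda\le K^{-1/3}$ implies $\Lambda\le K^{-1/2+o(1)}$. Under this hypothesis all entries of $Z$ and $G$ are bounded, by Lemma~\ref{l:geo}(a). Write $W_{ef}=Z_{e\hat f}$.

\emph{Step 1: a mean-value inequality.} If $\{e,f\}$ is $2\ell$-free, then
\begin{equation}\label{expand}
W_{ef}=u^{2\ell}\sum_{e',f'}\xi_{e\to e'}\,W_{e'f'}\,\overline{\xi_{f\to f'}} .
\end{equation}
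The sum runs over the descendants of generation $\ell$, and $\xi_{e\to e'}=\xi_{e_1}\cdots\xi_{e_\ell}$ with $e_\ell=e'$.

Take $\ell=\lfloor r/20\rfloor$ and $L=q^\ell$, and let $e\ne f$ form a $2r$-free set. Let $\mathcal A$ be the set of their $2L$ descendants of generation $\ell$, and put $I=\mathcal A\cup\hat{\mathcal A}$. Define $Z'$ and $W'$ by setting $\xi=0$ on $I$, and let them be $0$ if the inverse does not exist. They are independent of the phases on $I$. The restrictions to $I\times I$ satisfy
\[
Z'_I-Z_I=-Z_I(1+\Xi_IZ_I)^{-1}\Xi_IZ_I
\]
whenever the inverse on the right exists.

Since $\mathcal A$ is $r$-free, $Z_I^0$ is supported on $\hat{\mathcal A}\times\mathcal A$. Hence $\Xi_IZ_I^0$ has square zero and norm $O(L)$. As $L^2\Lambda\to0$, the inverse exists and has norm $O(L)$. The rows of $Z_I$ indexed by $\mathcal A$, and its columns indexed by $\hat{\mathcal A}$, have norm $O(\sqrt L\Lambda)$. Therefore $W'-W=O(L^2\Lambda^2)$ on $\mathcal A\times\mathcal A$. Replacing $W$ by $W'$ on the right of (\ref{expand}) costs $O(L^3\Lambda^2)=O(K^{-1/2})$.

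Given the phases outside $I$, the factors $\xi_{e\to e'}$ and $\xi_{f\to f'}$ are independent and uniform. Two applications of Hoeffding's inequality give, with overwhelming probability for all such pairs,
\begin{equation}\label{mv}
|W_{ef}|^2\le(\log N)^5\Big(\sum_{e',f'}P^\ell_{ee'}P^\ell_{ff'}|W_{e'f'}|^2+K^{-1}\Big).
\end{equation}

\emph{Step 2: off-diagonal entries.} Let $e\ne f$ form a $12r$-free set. Iterate (\ref{mv}) $n_0=O(\log N/r)$ times, with $n_0$ so large that the entries of $P^{n_0\ell}$ are at most $2/(dN)$. Whenever a pair is reached to which (\ref{mv}) does not apply, use $|W|\le C$. The two walks meet no such pair up to time $10r$. At each later time they meet one with probability at most $K^{-2}$, by Lemma~\ref{l:geo}(d). By (\ref{bass}),
\[
\|Z\|_\HS^2\le C\big(N+\|G\|_\HS^2\big)=C\big(N+|\Im\Tr G|/\Im z\big)\le CN^2/K .
\]
The choice of $r$ gives $(\log N)^{5n_0}=K^{o(1)}$. Thus $|W_{ef}|^2\le K^{-1+o(1)}$.

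\emph{Step 3: diagonal entries.} Put $h(e)=W_{ee}$ and $\varsigma=(1-qu^2P)h$. The function $\varsigma$ is bounded. If $\{e\}$ is $13r$-free, then (\ref{expand}) with $\ell=1$ and Step 2 give $|\varsigma(e)|\le K^{-1/2+o(1)}$. If $\{e\}$ is $78r$-free, Lemma~\ref{l:geo}(d) yields the same bound for $(P^t|\varsigma|)(e)$ for all $t\le\infty$. Now
\[
h=(1-qu^2)^{-1}P^\infty\varsigma+\sum_{t\ge0}(qu^2)^t(P^t-P^\infty)\varsigma ,
\]
and $|1-qu^2|\ge c$ in the bulk. The terms with $t>C\log N$ are negligible. Hence $|W_{ee}|\le K^{-1/2+o(1)}$ for such $e$.

\emph{Step 4: arbitrary $e,f$.} Let $\mathcal C$ be the union of the walks of length $\le200r$ whose two ends are end vertices of $e$ or $f$. It has $O(r^2)$ undirected edges. Its components have diameter $O(r)$, so each has at most one cycle. Split each walk from $e$ to $f$ at its first edge $e'$ and its last edge $\hat f'$ outside $\mathcal C$:
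\[
Z_{ef}=Z^{\mathcal C}_{ef}+\sum_{e',f'}a_{e'}\big(\delta_{e',\hat f'}+W_{e'f'}\xi_{\hat f'}\big)b_{f'} .
\]
Here $Z^{\mathcal C}_{ef}$, $a_{e'}$ and $b_{f'}$ are sums over walks through $\mathcal C$, and there are $O(r^4)$ terms. By Lemma~\ref{l:geo}(a), $Z^{\mathcal C}_{ef}=Z^0_{ef}+O(K^{-1/2})$. The coefficients $a_{e'}$ and $b_{f'}$ are bounded, and each is $O(K^{-1/2})$ unless it contains a walk of at most $r$ steps. We claim that if both contain such a walk, then $\{e',f'\}$ is $80r$-free. Steps 2 and 3 then finish the proof.

Suppose that distinct walks $\gamma,\gamma'$ violate freeness. Prolong them backwards through $\mathcal C$ along these short walks. If they end on opposite orientations of an edge, glue them along that edge. If they end on the same directed edge, join them after deleting the common final segment. Either way we obtain one of the walks that define $\mathcal C$. In the first case it contains the first edge of $\gamma$, which is not in $\mathcal C$. In the second case the same contradiction arises for $\gamma$ or $\gamma'$, unless the deleted segment contains both. But then the first edge of the longer walk lies in the prolongation of the shorter, and hence in $\mathcal C$, again a contradiction.
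\end{proof}

In particular the entries of $G$ are bounded in this domain. So the spectral measure of a vertex gives mass $O(\eta)$ to $[E-\eta,E+\eta]$ for all $\eta\ge K/N$. Applying this with a smaller admissible scale $K'=K^{o(1)}$, we obtain, with overwhelming probability,
\begin{equation}\label{abs}
\max_x\big((X^2+1)^{-1/2}\big)_{xx}\le K^{o(1)}/N,\qquad \max_{|x_\alpha|\le K}\|\psi_\alpha\|_\infty^2\le K^{o(1)}/N .
\end{equation}

\section{Gauge invariance and the eigenvectors}\label{s:gauge}

\subsection{Random frames}

Fix a root $o\in\T$, and write $B_j$ for the ball of radius $j$ about it. Let $p:\T\to\Gamma$ be a uniformly random covering map, independent of $\Phi$. Let $v_a$ be a unit vector supported at $p(a)$. Choose the phase of $v_o$ uniformly, and determine the other phases by $v_a^*Mv_b=1$ for neighbours $a,b$. We call $(v_a)$ a \emph{frame}, and write $\E_v$ for the average over frames at fixed $\Phi$. A frame removes the magnetic field: $Mv_a=\sum_{b\sim a}v_b$.

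An eigenvector seen in a frame is $\Psi_\alpha(a)=\sqrt N\,v_a^*\psi_\alpha$. Define the spherical polynomials by $\sigma_0=1$, $\sigma_1=\lambda/d$ and $\lambda\sigma_j=\sigma_{j-1}+q\sigma_{j+1}$. The conditional mean of $v_b$ given $v_a$ is $\sigma_{|ab|}(M)v_a$. Hence
\begin{equation}\label{cov}
\E_v\,\Psi_\alpha(a)\overline{\Psi_\beta(b)}=\delta_{\alpha\beta}\,\sigma_{|ab|}(\lambda_\alpha).
\end{equation}
This is the covariance of independent Gaussian waves on the tree \cite{El}. We show that near $E$ the higher moments are also Gaussian. Put
\[
z_*=E+iK/N,\qquad \nu_\alpha=\frac{(K/N)^2}{|z_*-\lambda_\alpha|^2}.
\]
By Proposition~\ref{p:local}, $\sum_\alpha\nu_\alpha\le CK$ with overwhelming probability.

\begin{prop}\label{p:wave}
Fix $n$ and vertices $a_l,b_l\in\T$ for $l\le n$. Let $\omega$ be a deterministic function of $p|_{B_1}$ with $|\omega|\le1$. Then, uniformly in $\omega$,
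\[
\E\sum_{\alpha_1,\beta_1,\dots,\alpha_n,\beta_n}\ \prod_l\nu_{\alpha_l}\nu_{\beta_l}\ \Big|\E_v\Big[\omega\prod_l\Psi_{\alpha_l}(a_l)\overline{\Psi_{\beta_l}(b_l)}\Big]-\E_v[\omega]\,\mathrm{Wick}\Big|^2=O(K^{-\infty}),
\]
where $\mathrm{Wick}$ is the corresponding complex Gaussian moment with covariance (\ref{cov}).
\end{prop}

The sum has non-negative terms, and the error is smaller than every power of $K$. So the proposition controls each individual eigenvector in the window, although the proof only uses the Green function at the scale $K/N$.

\subsection{Gauge transformations on the tree}

Take four independent frames $v^1,\dots,v^4$ with covering maps $p_1,\dots,p_4$. For $z\in\{z_*,\bar z_*\}$ define kernels on $\{1,\dots,4\}\times\T$ by
\[
\CG(ia,jb)=(v_a^i)^*G(z)v_b^j,\qquad\CX=\CG-g,
\]
where $g$ is diagonal in the frame labels. Choose $r\ll r_1\ll\varrho$. Let $\Omega$ be the event that the $p_i$ are injective on $B_{r_1}$ with disjoint images. By Lemma~\ref{l:geo}(b) its probability is $1-O(K^{-\infty})$.

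Let $A_\T$ be the adjacency operator of $\T$. Let $\mathcal V$ be the space of pairs of kernels, one for each value of $z$, that satisfy $(z-A_\T)\CX=\CX(z-A_\T)=0$. On $\Omega$ the random $\CX$ satisfies these equations inside $B_{r_1}$. A solution on a ball extends linearly to a solution on the tree. So identities between polynomials on $\mathcal V$ apply to the random $\CX$, provided they only involve vertices within distance $O(r)$ of $o$. All vertices and edges below are of this kind, and edges are oriented away from $o$.

A \emph{monomial of degree $n$} is a product of $n$ entries of $\CX$, each with either value of $z$. It has $n$ row \emph{legs} and $n$ column legs, each carrying a frame label and a vertex. Let $\omega$, with $|\omega|\le1$, be a function of the four maps $p_i|_{B_1}$, and put $\Av F=\E[1_\Omega\,\omega F]$. Proposition~\ref{p:local} and (\ref{bass}) give
\begin{equation}\label{apriori}
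|\Av F|\le K^{-n/2+o(1)}\qquad\text{for monomials of degree }n.
\end{equation}

Let $\Theta$ be a function on $\T$ with values in the $4\times4$ matrices, such that $[A_\T,\Theta]$ has finite support. Define a derivation on polynomials by
\begin{equation}\label{der}
\D_\Theta\CG=[\Theta,\CG]+\CG[A_\T,\Theta]\CG .
\end{equation}
Direct calculation with $(z-A_\T)\CG=\CG(z-A_\T)=1$ shows that the right side is tangent to $\mathcal V$ and vanishes at $\CG=g$. It also shows that
\begin{equation}\label{alg}
[\D_\Theta,\D_{\Theta'}]=-\D_{[\Theta,\Theta']},\qquad \D_\Theta=0\ \text{ on $\mathcal V$ if $\Theta$ has finite support.}
\end{equation}
For an edge $e=(a,b)$ let $\chi_e$ be the indicator of the half-tree $\T_e$ that contains $b$. Write $\D_e^{ij}$ for the derivation with $\Theta=\chi_e\mathsf e_{ij}$, where $\mathsf e_{ij}$ is a matrix unit. By (\ref{alg}),
\begin{equation}\label{split}
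\D_e^{ij}=\sum_f\D_f^{ij}\qquad\text{if the $\T_f$ partition $\T_e$ up to a finite set.}
\end{equation}

The diagonal derivations are exact symmetries. On $\Omega$, increase the phase of the edge $p_i(e)$ by $\theta$. This multiplies $v^i_c$ by $e^{-i\theta\chi_e(c)}$ and changes $M$ at the rate $\sqrt{-1}\,(v_a^iv_b^{i*}-v_b^iv_a^{i*})$. So $\partial_\theta\CG=\sqrt{-1}\,\D_e^{ii}\CG$. Since the phase is uniform,
\begin{equation}\label{ward}
\Av{\D_e^{ii}F}=0 .
\end{equation}
The off-diagonal derivations correspond to no motion of the phases. They nevertheless turn out to be approximate symmetries.

\begin{lemma}\label{l:iso}
Put $\I_e(F)=\Av{\D_e^{12}F}$. For monomials $F$ of fixed degree, $\I_e(F)=O(K^{-\infty})$, uniformly in $\omega$.
\end{lemma}

\begin{proof}
In terms of $\CX$, (\ref{der}) reads
\[
\D_e^{ij}\CX=\mathsf e_{ij}\Pi_e\CX-\CX\Pi_e^{\mathsf T}\mathsf e_{ij}+\CX[A_\T,\chi_e]\mathsf e_{ij}\CX,\qquad\Pi_e=\chi_e+g[A_\T,\chi_e].
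\]
Let $\CL_e^{ij}$ be the derivation given by the two linear terms. The quadratic term raises the degree by one. We also allow legs \emph{at the edge} $e=(a,b)$, meaning the combination $h(e)=h(b)-uh(a)$ of the values of a function $h$. Since $[A_\T,\chi_e]h=h(b)\delta_a-h(a)\delta_b$,
\begin{equation}\label{rules}
(\Pi_eh)(c)=g_0u^{|ca|}h(e)\quad(c\notin\T_e),\qquad(\Pi_eh)(e)=h(e),\qquad(\Pi_{e'}h)(e)=u\,h(e'),
\end{equation}
where $e'$ is a child of $e$. Moreover, (\ref{alg}) and (\ref{ward}) imply
\begin{equation}\label{charge}
\I_e(F)=\I_e(\D_e^{11}F)=-\I_e(\D_e^{22}F)=-\I_e(\D_e^{11}\D_e^{22}F).
\end{equation}

Consider the following statement for a number $\vartheta\ge0$. \emph{For all fixed $n$ and $C_0$, $|\I_e(F)|\le K^{-n/2-\vartheta+o(1)}$, uniformly over edges $e$ and monomials $F$ of degree $n$ in $B_{C_0r}$.} It holds for $\vartheta=0$ by (\ref{apriori}). We assume it for $\vartheta$ and prove it for $\vartheta+1/6$. Write $\varepsilon=K^{-n/2-\vartheta+o(1)}$, and let $\approx$ mean equality up to $O(K^{-1/6}\varepsilon)$. By the assumption in degrees $n+1$ and $n+2$, replacing $\D$ by $\CL$ inside $\I_e$ costs $O(K^{-1/2}\varepsilon)$.

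\emph{Step 1: separating two legs.} Put $\ell=\lfloor r/3\rfloor$. Take the $\ell$-neighbourhood of the smallest subtree that contains $B_1$, $e$ and the legs of $F$. There are $O(rK^{1/3})$ edges $f$ that leave it inside $\T_e$. By (\ref{split}) and (\ref{charge}),
\[
\I_e(F)=\sum_f\I_f(F)\approx-\sum_f\I_f(\CL_f^{11}\CL_f^{22}F).
\]
By (\ref{rules}), each term of $\CL_f^{11}\CL_f^{22}F$ arises by moving one leg of frame $1$ and one leg of frame $2$ from vertices $c_1,c_2$ to $f$. Its coefficient is $O(q^{-(|c_1f^-|+|c_2f^-|)/2})$. The half-trees are disjoint, so $\sum_fq^{-|c_if^-|}\le d$, and the coefficients have a bounded sum. It therefore suffices to prove $\I_f(F[f])\approx0$. Here $F[f]$ has two marked legs at $f$, in frames $1$ and $2$. Its other legs, called \emph{old}, lie outside $\T_f$ at distance at least $\ell$.

\emph{Step 2: moving the pair outwards.} Let $f'$ be $f$ or a descendant of $f$. Apply (\ref{split}) and (\ref{charge}) to its $q$ children $f''$. Terms that move an old leg have coefficient $O(K^{-1/6})$. The last rule in (\ref{rules}) then gives
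\[
\I_{f'}(F[f'])\approx\pm u_1u_2\sum_{f''}\I_{f''}(F[f'']),
\]
where $u_1,u_2$ are the values of $u$ for the marked legs. Since $q|u_1u_2|\le1$, errors merely add under iteration. So it suffices to treat a descendant $f'$ of generation $t=C_1r$, where $C_1=C_1(n,\vartheta)$ is a large integer. We now omit the subscript $f'$.

If the marked leg of frame $1$ is a column leg, or that of frame $2$ is a row leg, then (\ref{charge}) and (\ref{rules}) give $\I(F[f'])\approx-\I(F[f'])$, and we are done. Otherwise $F[f']=F_{12}$, where $F_{ij}$ has the marked row leg in frame $i$ and the marked column leg in frame $j$. Apart from terms that move an old leg, $\CL^{21}(F_{22}-F_{11})=2F_{12}$. The commutator of $\D^{12}$ and $\D^{21}$ is diagonal, so (\ref{ward}) yields
\[
4\,\I(F_{12})\approx\Av Q,\qquad Q=(\D^{12}\D^{21}+\D^{21}\D^{12})(F_{22}-F_{11}).
\]

\emph{Step 3: mixing.} Call the legs of $Q$ at the ends of $f'$ \emph{new}. Discard the terms that move an old leg. Then substitute $\CX=\CG-g$ and discard $g$ between an old and a new leg. This costs $O(q^{-t/2})$. Removing $1_\Omega$ costs $O(K^{-\infty})$, because the entries of $\CG$ are bounded.

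The remaining polynomial is odd under the exchange of the labels $1$ and $2$ on the new legs alone. In each monomial, each frame has equally many new row legs and new column legs. So the phases of the frames cancel, and at fixed $\Phi$ the new legs of frame $i$ depend only on the directed edge $p_i(f')$.

Fix $\Phi$ and the frames $2,3,4$. Write $G=|G|^{1/2}\,\mathcal U\,|G|^{1/2}$ with $\mathcal U$ unitary. By (\ref{abs}), $\||G|^{1/2}v_a^i\|\le K^{o(1)}$. Taking tensor products of these vectors, we write $\omega$ times a monomial as a scalar product $\mathbf y^*\mathbf y'(p_1(f'))$ of two vectors of norm at most $K^{o(1)}$. The vector $\mathbf y'$ collects the new legs of frame $1$. The vector $\mathbf y$ depends on that frame only outside $\T_f$. Given the frame outside $\T_f$, the edge $p_1(f')$ has law $P^t(p_1(f),\cdot)$, and $p_1(f)$ itself is uniform. Replacing $p_1(f')$ by an independent uniform edge therefore changes the expectation by
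\[
\big|\E\,\mathbf y^*\big[(P^t-P^\infty)\mathbf y'\big](p_1(f))\big|\le K^{o(1)}\|P^t-P^\infty\| .
\]
Do the same for frame $2$. The two new edges are then exchangeable, so the odd polynomial has mean zero. Thus $|\Av Q|\le K^{o(1)}e^{-ct}+O(K^{-\infty})$, which is $\approx0$ for large $C_1$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:wave}]
Let $\D^{12}$ now be the derivation with constant $\Theta=\mathsf e_{12}$. By (\ref{alg}) it is the sum of $\D_e^{12}$ over the edges leaving $o$. So $\E[\omega\,\D^{12}F]=O(K^{-\infty})$ for every fixed polynomial $F$ in the entries of $\CG$. We have
\[
\sum_\alpha\nu_\alpha\Psi^i_\alpha(a)\overline{\Psi^j_\alpha(b)}=-\frac{K}{2\sqrt{-1}}\big(\CG_{z_*}-\CG_{\bar z_*}\big)(ia,jb).
\]
On these sums $\D^{12}$ acts as the derivation $\Psi^1\mapsto\Psi^2$, $\overline{\Psi^2}\mapsto-\overline{\Psi^1}$. Put
\[
\mathcal T^{12}=\overline{\Psi^2_{\beta_1}(b_1)}\,\prod_{l\ge1}\Psi^1_{\alpha_l}(a_l)\prod_{l\ge2}\overline{\Psi^1_{\beta_l}(b_l)},\qquad F=\sum\prod_l\nu_{\alpha_l}\nu_{\beta_l}\ \mathcal T^{12}\,\overline{\D^{34}\mathcal T^{34}},
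\]
where the superscript $34$ denotes the same objects built from frames $3$ and $4$. Then $F$ is $K^{2n}$ times a fixed polynomial. With the weight $\omega(p_1)\overline{\omega(p_3)}$, the independence of the frames gives
\[
\E\sum\prod_l\nu_{\alpha_l}\nu_{\beta_l}\,\big|\E_v[\omega(p_1)\,\D^{12}\mathcal T^{12}]\big|^2=O(K^{-\infty}).
\]
Up to sign, the inner average is the defect in Wick's recursion. It is the weighted moment of order $2n$, minus the sum over $l$ of the covariance (\ref{cov}) of $\Psi_{\alpha_l}(a_l)$ and $\Psi_{\beta_1}(b_1)$ times the weighted moment of the remaining factors. Induction on $n$, using $\sum_\alpha\nu_\alpha^2\le CK$, completes the proof.
\end{proof}

\section{Loop equations}\label{s:loop}

From now on $\sum_e$ runs over one orientation of each edge, and $J_e=\partial M/\partial\phi_e$. Let $a=o$ and let $b$ be a neighbour of $o$. For $e=p(a,b)$,
\begin{equation}\label{cur}
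J_e=i(v_av_b^*-v_bv_a^*),
\end{equation}
and $\sum_e=\frac{dN}2\E_v$ on expressions that are even in $J_e$.

Call a vertex \emph{typical} if its ball of radius $2r$ is a tree. All but a fraction $O(K^{-\infty})$ of the vertices are typical. If $p(o)$ is typical, the frame entries of $G(z)$ on $\{a,b\}$ equal those of $g$ up to $K^{-1/2+o(1)}$ for $\Im z\ge K/(2N)$. This is Proposition~\ref{p:local} at the admissible scale $K/q$.

\subsection{The spectrum at one point of the torus}

Put
\[
m_0=\Re g_0(E+i0)=\frac{(d-2)E}{2(d^2-E^2)},\qquad\mu=\frac{m_0}{\pi\rho},\qquad s(w)=\sum_\alpha\frac1{x_\alpha-w}+\mu .
\]
We use the following special case of a theorem of Bourgade and Huang \cite[Theorem 1.9]{BH}. \emph{Let $s$ be of this form, with a random finite configuration and a real constant, and with finite moments. Suppose that for every $n\ge1$, uniformly for $w_j$ in compact subsets of $\C\setminus\R$,}
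\begin{equation}\label{loop}
\E\Big[(s(w_1)^2+1)\prod_{j=2}^ns(w_j)+\sum_{j=2}^n\sum_\alpha\frac{1}{(x_\alpha-w_1)(x_\alpha-w_j)^2}\prod_{l\ne1,j}s(w_l)\Big]\to0 .
\end{equation}
\emph{Then the configuration converges in law to the sine process of density $1/\pi$.}

\begin{lemma}\label{l:loop}
The spectrum of $X$ satisfies (\ref{loop}).
\end{lemma}

\begin{proof}
Put $z_j=E+w_j/(\pi\rho N)$ and $G_j=G(z_j)$. We first show that, with probability $1-O(K^{-\infty})$, uniformly in $w_1,w_2$ and for $c_1,\dots,c_4\in\{a,b\}$,
\begin{equation}\label{gcov}
\mathrm{Cov}_v\big(v_{c_1}^*G_1v_{c_2},\,v_{c_3}^*G_2v_{c_4}\big)=\sigma_{|c_1c_4|}(E)\,\sigma_{|c_2c_3|}(E)\,\frac{\Tr G_1G_2}{N^2}+O(K^{-1/2+o(1)}).
\end{equation}
The covariance is bilinear. Split
\[
\frac1{z_j-\lambda}=\sum_{l=0}^2\frac{(z_*-z_j)^l}{(z_*-\lambda)^{l+1}}+f_j(\lambda),\qquad f_j(\lambda)=\frac{(z_*-z_j)^3}{(z_j-\lambda)(z_*-\lambda)^3}.
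\]
By Cauchy's formula on $|z-z_*|=K/(2N)$, the frame entries of the first part are bounded, and they lie within $K^{-1/2+o(1)}$ of a constant when $p(o)$ is typical. The entries of $G_j$ are at most $K^{o(1)}$, by (\ref{abs}). So we may replace $G_j$ by $f_j(M)$ on the left of (\ref{gcov}).

We have $|f_j(\lambda_\alpha)|\le CN\nu_\alpha^2$. Proposition~\ref{p:wave} with $n=2$ and the Cauchy--Schwarz inequality therefore give the covariance as
\[
N^{-2}\sum_\alpha\big(\sigma_{|c_1c_4|}\sigma_{|c_2c_3|}f_1f_2\big)(\lambda_\alpha)+O(K^{-\infty}).
\]
Now $f_j(\lambda)-(z_j-\lambda)^{-1}=O(N/K)$, $(\lambda-E)/(z_j-\lambda)=O(1)$ and $\Tr|G_j|\le NK^{o(1)}$. This proves (\ref{gcov}).

Write $m=N^{-1}\Tr G_1=m_0-\pi\rho\,s(w_1)$ and $\CG_{cc'}=v_c^*G_1v_{c'}$. The means are $\E_v\CG_{aa}=\E_v\CG_{bb}=m$ and $\E_v\CG_{ab}=\E_v\CG_{ba}=(z_1m-1)/d$. By (\ref{cur}),
\[
\Tr J_eG_1=i(\CG_{ba}-\CG_{ab}),\qquad\Tr(J_eG_1)^2=2\CG_{aa}\CG_{bb}-\CG_{ab}^2-\CG_{ba}^2 .
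\]
In the second expression the covariances (\ref{gcov}) cancel. Hence, up to $O(K^{-1/2+o(1)})$,
\begin{align}
\frac1N\sum_e\Tr(J_eG_1)^2-\frac1N\Tr MG_1&=dm^2-\frac{(Em-1)^2}d-(Em-1)=\kappa\big(s(w_1)^2+1\big),\label{L1}\\
\frac1N\sum_e\Tr J_eG_1\,\Tr J_eG_j&=\kappa\sum_\alpha\frac1{(x_\alpha-w_1)(x_\alpha-w_j)} .\label{L2}
\end{align}
By Cauchy's formula, (\ref{L2}) may be differentiated in $w_j$. Finally we integrate by parts on the torus:
\[
\frac1N\,\E\sum_e\frac\partial{\partial\phi_e}\Big[\Tr(J_eG_1)\prod_{j\ge2}s(w_j)\Big]=0 .
\]
Here $\sum_e\partial J_e/\partial\phi_e=-M$ and $\partial s(w_j)/\partial\phi_e=\partial_{w_j}\Tr J_eG_j$. Inserting (\ref{L1}) and (\ref{L2}) gives (\ref{loop}). All factors are at most $K^{o(1)}$ with overwhelming probability, so the errors and the exceptional event contribute $o(1)$.
\end{proof}

\subsection{Distant levels}

The repulsion between levels has long range, so we need more than vague convergence. For a finite configuration $x$ put
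\[
\theta_R(x)=\Big|\sum_{|x_\alpha|>R}x_\alpha^{-1}\Big|+\sum_{|x_\alpha|>R}x_\alpha^{-2}.
\]
A sequence of random finite configurations is \emph{regular} if it converges in law to the sine process, and if $\theta_R\to0$ in probability when first $N\to\infty$ and then $R\to\infty$.

Let $\sP$ be the spectral projection of $X$ on $[-K,K]$. Its rank is $O(K)$ with overwhelming probability. Put $\sQ=1-\sP$ and $X_\sQ^{-1}=\sQ X^{-1}$.

\begin{lemma}\label{l:far}
With overwhelming probability the entries of $NX_\sQ^{-1}$ are bounded. Moreover, for typical $p(o)$ and $c,c'\in\{a,b\}$,
\begin{equation}\label{far}
-\pi\rho N\,v_c^*X_\sQ^{-1}v_{c'}=\Re g(c,c')\big|_{z=E+i0}+o(1),\qquad\Tr X_\sQ^{-1}=-\mu+o(1).
\end{equation}
The spectrum of $X$ in $[-K,K]$ is regular.
\end{lemma}

\begin{proof}
The function $h(y)=1_{|y|>1}/y-y/(1+y^2)$ is odd, bounded and $O(|y|^{-3})$. It satisfies
\begin{equation}\label{h}
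1_{|x|>R}\,x^{-1}=\Re(x-iR)^{-1}+R^{-1}h(x/R).
\end{equation}
Take $R=K$. Boundedness follows from the local law at the scale $K'$. For $v=v_c+i^lv_{c'}$, consider $N/K$ times the spectral measure of $X/K$ in the vector $v$. By the same local law its Poisson integral tends to a constant, uniformly over typical roots. So the measure tends vaguely to a multiple of Lebesgue measure, and the integral of $h$ tends to zero. Polarisation gives the first part of (\ref{far}). Summing over the vertices gives the second.

Next apply (\ref{loop}) with $w_1=iR$ and $w_2=w_3=-iR$, and add the case $n=1$. For $s=s(iR)$ this gives $\E|s^2+1|^2\le2R^{-2}\E|s|^2+o(1)$. Since $\Im s\ge0$,
\begin{equation}\label{tight}
\limsup_N\E|s(iR)-i|^2\le\limsup_N\E|s(iR)^2+1|^2\le CR^{-2},\qquad R\ge1 .
\end{equation}
This controls $\sum_{|x_\alpha|>R}x_\alpha^{-2}\le2\Im s(iR)/R$. By (\ref{h}) and (\ref{far}),
\[
\sum_{R<|x_\alpha|\le K}x_\alpha^{-1}=\Re s(iR)+R^{-1}\sum_\alpha h(x_\alpha/R)+o(1).
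\]
The terms with $|x_\alpha|>R^2$ contribute at most $\Im s(iR)/R$. The others converge in law to a linear statistic of the sine process with mean zero and variance $O(1/R)$. Here we use that, for a determinantal process with Hermitian kernel, the variance of $\sum f(x_\alpha)$ is at most $\E\sum f(x_\alpha)^2$.
\end{proof}

\section{Grassmann integrals and the limit process}\label{s:susy}

We identify a finite configuration $x$ with a diagonal matrix.

\begin{lemma}\label{l:limit}
Let $x=x^{(N)}$ be regular, and let $H_1,\dots,H_k$ be independent GUE matrices of the same size. At finitely many $\tau\in\R^k$, the spectra of $x+\tau\cdot H$ converge jointly in law. The limit $(\mathsf S_\tau)$ is the same for all regular sequences, and it is also the limit for (\ref{gue}).
\end{lemma}

\begin{proof}
Put $\zeta(w)=\det(x+\tau\cdot H-w)/\det x$. Let $\zeta_R$ be the same expression restricted to the indices with $|x_\alpha|\le R$. Write two determinants as integrals over anticommuting vectors $\chi_1,\chi_2$, each supported on its own index set. With $B$ a $2\times2$ GUE matrix,
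\[
\E\exp\Big\{\sum_j\bar\chi_j(\tau\cdot H)\chi_j\Big\}=\exp\Big\{-\frac{|\tau|^2}2\sum_{j,l}(\bar\chi_j\chi_l)(\bar\chi_l\chi_j)\Big\}=\E\exp\Big\{-i|\tau|\sum_{j,l}B_{jl}\bar\chi_j\chi_l\Big\}.
\]
This is the duality of Br\'ezin and Hikami \cite{BrH}. The Grassmann integral now factorises over $\alpha$. Let $p_\le(y)$ and $p_>(y)$ be the products of $1-y/x_\alpha$ over $|x_\alpha|\le R$ and $|x_\alpha|>R$, and put $\Sigma=\mathrm{diag}(w,\bar w)+i|\tau|B$. Then
\begin{equation}\label{dual}
\E_H|\zeta(w)-\zeta_R(w)|^2=\E_B\,\det p_\le(\Sigma)\,\big[\det p_>(\Sigma)-p_>(\Sigma_{11})-p_>(\Sigma_{22})+1\big].
\end{equation}

From $|(1-y)e^y-1|\le e^{|y|^2}-1$ we get $|p_>(y)-1|\le\exp\{\theta_R(|y|+|y|^2)\}-1$. For $R\ge R_0$, the product over $R_0<|x_\alpha|\le R$ obeys the same bound with $\theta_{R_0}+\theta_R$ in place of $\theta_R$. The product over $|x_\alpha|\le R_0$ is a polynomial whose degree and coefficients are tight. Choose $R_0$ so that, with probability close to one, $\theta_{R_0}$ is small compared with $(1+|\tau|)^{-2}$. The Gaussian weight of $B$ then dominates the integrand of (\ref{dual}), and the integral tends to zero with $\theta_R$, locally uniformly in $w$. By the mean-value property, $\zeta-\zeta_R\to0$ locally uniformly in probability, as $N\to\infty$ and then $R\to\infty$.

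For fixed $R$, $\zeta_R$ converges in law, jointly in $\tau$, to its analogue for the sine process. By the variance bound used in Lemma~\ref{l:far}, the restrictions of the sine process to growing symmetric intervals are regular. So these analogues are Cauchy in probability as $R\to\infty$. Their limit $\zeta_\infty$ is therefore the limit in law of $\zeta$ for every regular sequence.

The spectrum of $\sqrt n\,H_0$ is regular. Indeed, it converges to the sine process, and it is determinantal with an even and uniformly bounded density. By unitary invariance, (\ref{gue}) is thus a special case. In this case $H_0$ and $(\sqrt n\,H_0+\tau\cdot H)/\sqrt{n+|\tau|^2}$ are exchangeable. Hence $1/\zeta(0)$ has the law of $(1+|\tau|^2/n)^{-n}\zeta(0)$, and is tight. So $\zeta_\infty(0)\ne0$ almost surely, and Hurwitz's theorem gives the convergence of the zeros.
\end{proof}

\section{Motion of the levels}\label{s:motion}

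In this section $Y_1\prec Y_2$ means that $Y_1\le K^{o(1)}Y_2$ with probability $1-o(1)$. Fix $\tau$ and put $\delta\phi=\tau\cdot\nb/\sqrt{\kappa N}$. Let $M_e$ be the part of $M$ on the undirected edge $e$. Up to an error of norm $\prec N^{-1/2}$,
\begin{equation}\label{taylor}
X_\tau=X+V+V_2,\qquad V=\pi\rho N\sum_e\delta\phi_e\,J_e=\sum_j\tau_jV^{(j)},\qquad V_2=-\frac{\pi\rho N}2\sum_e\delta\phi_e^2\,M_e .
\end{equation}
We show that $\sP V\sP$ is close to a GUE matrix, that the mean of $V_2$ cancels the mean repulsion by the levels outside the window, and that the remaining terms are negligible.

\subsection{Diffusion}

By (\ref{cur}), $N\psi_\alpha^*J_e\psi_\beta=i\big(\overline{\Psi_\alpha(a)}\Psi_\beta(b)-\overline{\Psi_\alpha(b)}\Psi_\beta(a)\big)$. Its frame average vanishes by (\ref{cov}). Proposition~\ref{p:wave} gives, with probability $1-O(K^{-\infty})$ and for all levels in the window,
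\begin{equation}\label{diff}
N\sum_e(\psi_\alpha^*J_e\psi_\beta)(\psi_\gamma^*J_e\psi_\delta)=\frac{d^2-E^2}d\,\delta_{\alpha\delta}\delta_{\beta\gamma}+O(K^{-\infty}).
\end{equation}
Given $\Phi$, the matrices $\sP V^{(j)}\sP$ form a centred Gaussian vector of dimension $O(K^2)$. By (\ref{diff}) and the definition of $\kappa$, its covariance is that of $k$ independent GUE matrices, up to $O(K^{-\infty})$. Multiplying by the inverse square root of the covariance, we obtain matrices $H_j$ that are independent GUE matrices given $\Phi$. With probability $1-o(1)$ they satisfy, in the basis $(\psi_\alpha)$,
\begin{equation}\label{couple}
\|\sP V^{(j)}\sP-H_j\|\le K^{-5}.
\end{equation}

Now take an independent copy $\Phi'$, with the same $\nb$. The cross-covariances of the two windows are constant multiples of
\[
\E_v\big[\omega\,N\psi_\alpha^*J_e\psi_\beta\big],\qquad\omega=N\psi_\gamma'^*J'_e\psi'_\delta,\quad e=p(a,b).
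\]
Given $\Phi'$, there are $O(K^2)$ such weights $\omega$, each bounded by $K^{o(1)}$ by (\ref{abs}). Proposition~\ref{p:wave} with $n=1$ shows that all cross-covariances are $O(K^{-\infty})$. So (\ref{couple}) holds for both copies at once, with $H$ and $H'$ independent.

\subsection{Drift}

Put $\mathcal S(T)=\E_\nb VTV=\kappa^{-1}\pi^2\rho^2|\tau|^2N\sum_eJ_eTJ_e$, and
\[
\CE_0=\sP\big[\E_\nb V_2-\mathcal S(X_\sQ^{-1})\big]\sP=\frac{\pi\rho|\tau|^2}{\kappa}\,\sP\Big[\sum_eJ_e\big(-\pi\rho NX_\sQ^{-1}\big)J_e-\frac M2\Big]\sP .
\]
We claim that $\|\CE_0\|=o(1)$ with overwhelming probability. At $z=E+i0$ we have $\Re g(a,a)=m_0$ and $\Re g(a,b)=(Em_0-1)/d$. By (\ref{cur}) and (\ref{far}), the sum over $e$ equals
\[
dm_0-\frac{Em_0-1}{d}\,M
\]
up to two errors. One has norm $o(1)$. The other is bounded and is supported on a set $\mathcal B$ that contains a fraction $O(K^{-\infty})$ of the vertices. It is negligible because $\|\sP1_{\mathcal B}\|^2\le\sum_{x\in\mathcal B}\sP_{xx}=O(K^{-\infty})$. On the window $M=E+o(1)$, and
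\[
dm_0-\frac{Em_0-1}d\,E=\frac E2 .
\]
This proves the claim.

\subsection{Remainder}

\begin{lemma}\label{l:schur}
For $f\in C_c(\R)$, $\ \Tr f(X_\tau)-\Tr f\big(\sP(X+V)\sP\big)\to0$ in probability, where the second trace is taken on the range of $\sP$.
\end{lemma}

\begin{proof}
Put $U_y=(X^2+y^2)^{-1/4}$ and $U=U_1$. By (\ref{abs}),
\begin{equation}\label{in1}
\Tr U^2\prec1,\qquad\|\mathcal S(U^2)\|\prec1,\qquad\|V_2\|\prec1,\qquad\|U(V_2-\E_\nb V_2)U\|_\HS\prec N^{-1/2}.
\end{equation}
The last bound is a second-moment computation for a sum of independent terms. It follows that, for any deterministic $y\ge1$,
\begin{equation}\label{in2}
\|UVU\|_\HS\prec1,\qquad\|U_yVU_y\|\prec y^{-1/2},\qquad\big\|U\big(VX_\sQ^{-1}V-\mathcal S(X_\sQ^{-1})\big)U\big\|_\HS\prec K^{-1/2}.
\end{equation}
Indeed, the first quantity has conditional mean square $\Tr U^2\mathcal S(U^2)$. For the second we use $\E\|T\|\le(2\log(2N)\,\|\E T^2\|)^{1/2}$, valid for centred Gaussian Hermitian $T$ \cite[Chapter 4]{Tr}. The third has conditional mean square at most $2\Tr(\mathcal S(U^2)X_\sQ^{-1})^2\prec1/K$, by Wick's rule.

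Put $\Delta=V+V_2-\CE_0$, so that $\|X_\tau-X-\Delta\|\to0$ in probability. Fix $w$ with $\Im w>0$. Let $\CR_\sQ$ be the inverse of $\sQ(X+\Delta-w)\sQ$ on the range of $\sQ$. The operator $U_K^{-1}X_\sQ^{-1}U_K^{-1}$ is bounded, so a Neumann series gives
\[
\|U_K^{-1}(\CR_\sQ-X_\sQ^{-1})U_K^{-1}\|\prec K^{-1/2},\qquad\|\CR_\sQ\|_\HS^2\prec1/K .
\]
The Schur complement on the window is $\sP(X+V-w)\sP+\CE$, where
\[
\CE=\sP\big(V_2-\CE_0-\Delta\CR_\sQ\Delta\big)\sP .
\]
From (\ref{in1}), (\ref{in2}), $U_K\le U$ and $\|U_K\|\le K^{-1/2}$ we obtain
\begin{equation}\label{Eb}
\|U\CE U\|\prec K^{-1/2},\qquad\|U\,\partial_w\CE\,U\|_{\mathrm{trace}}\le\|U\Delta\CR_\sQ\|_\HS\|\CR_\sQ\Delta U\|_\HS\prec1/K .
\end{equation}

Let $\CR(w)$ be the inverse of $\sP(X+V-w)\sP$ on the window, and let $\CR'$ be the inverse of the Schur complement. For $y=K^{1/20}$, (\ref{in2}) gives $\|U_y^{-1}\CR(iy)U_y^{-1}\|\le2$. For real $\lambda$ we have
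\[
|(\lambda-w)^{-1}-(\lambda-iy)^{-1}|\le Cy\,\Im(\lambda-iy)^{-1}.
\]
It follows that $\|U^{-1}\CR(w)U^{-1}\|\le CK^{1/20}$. By (\ref{Eb}) the same bound holds for $\CR'$. The block inversion formula reads
\[
\Tr(X+\Delta-w)^{-1}=\Tr\CR(w)+\Tr\CR_\sQ-\Tr\CR'\CE\CR(w)-\Tr\CR'\partial_w\CE .
\]
The last two terms are $\prec K^{-2/5}$, and $\Im\Tr\CR_\sQ=\Im w\,\|\CR_\sQ\|_\HS^2\prec1/K$.

The matrix $X_\tau$ has the law of $X$, so the Poisson integrals of its spectrum are tight by (\ref{tight}). By Weyl's inequality, a perturbation of norm $o(1)$ changes them by a factor $1+o(1)$. Hence the Poisson integrals of the two spectra in the lemma differ by $o(1)$ in probability. Linear combinations of Poisson kernels approximate $f$ in the norm $\sup_x(1+x^2)|f(x)|$, and the lemma follows.
\end{proof}

\subsection{Proof of the theorems in case (S)}

\begin{proof}[Proof of Theorem~\ref{t:par}]
(i) By Lemma~\ref{l:schur} and (\ref{couple}), the spectrum of $X_\tau$ is locally approximated by that of $x+\tau\cdot H$, where $x$ is the spectrum of $X$ in $[-K,K]$. By Lemma~\ref{l:far} this configuration is regular, so Lemma~\ref{l:limit} applies.

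(ii) With probability $1-o(1)$ the levels in a bounded interval are simple, and their inverse spacings are tight. Take $\tau=1$ in (\ref{taylor}). Perturbation theory gives $x_\alpha'=V_{\alpha\alpha}$ and
\[
\tfrac12x_\alpha''=\big(V_2-V\sQ(X-x_\alpha)^{-1}V\big)_{\alpha\alpha}+\sum_{\beta\ne\alpha,\ |x_\beta|\le K}\frac{|V_{\alpha\beta}|^2}{x_\alpha-x_\beta}.
\]
By (\ref{in1}) and (\ref{in2}), the first term is $(\CE_0)_{\alpha\alpha}+o(1)=o(1)$. In the sum, (\ref{couple}) allows us to replace $V$ by $H$. For large $R$, the terms with $|x_\beta|>R$ then have conditional mean and variance $O(\theta_R)$. Let $N\to\infty$ and then $R\to\infty$. This last step applies to every regular sequence, and in particular to (\ref{gue}).

(iii) Let $F$ be a bounded continuous functional of the data in (i) or (ii). The joint coupling of $\Phi$ and $\Phi'$ shows that the two sets of data converge to independent copies of the limit. Hence $\E(\E[F\mid\nb])^2=\E F(\Phi,\nb)F(\Phi',\nb)\to(\lim\E F)^2$, and the variance of $\E[F\mid\nb]$ tends to zero.
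\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:bm}]
The increments of the phases between the rescaled times $t_{j-1}$ and $t_j$ are $\sqrt{t_j-t_{j-1}}\,\nb_j/\sqrt{\kappa N}$. So Theorem~\ref{t:par}(i) gives the finite-dimensional distributions.

For tightness put $F_t=\Tr f(X^t)$. The phase process is stationary and reversible. Applying It\^o's formula forwards and backwards, we write each increment of $F$ as half the difference of a forward and a backward martingale increment \cite{LZ}. Both martingales have quadratic variation at the rate
\[
\mathcal Q=\frac1{\kappa N}\sum_e\Big(\frac{\partial F}{\partial\phi_e}\Big)^2 .
\]
By (\ref{diff}), $\mathcal Q\le2\Tr f'(X)^2\le C\Im s(i)$ with probability $1-O(K^{-\infty})$. By (\ref{abs}), $\mathcal Q\le K^{o(1)}$ with overwhelming probability. So (\ref{tight}) gives $\E\mathcal Q^2\le C$. The Burkholder inequality yields $\E|F_t-F_{t'}|^4\le C|t-t'|^2$, and Kolmogorov's criterion applies.
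\end{proof}

\subsection{The complete graph}\label{s:complete}

In case (C) take $K=N^{1/100}$. The arguments from Section~\ref{s:loop} onwards use the graph only through the following inputs: (\ref{L1}), (\ref{L2}), the trace in (\ref{far}), (\ref{taylor}), the covariances leading to (\ref{couple}), the bound on $\CE_0$, and (\ref{in1}). We verify these directly.

The local semicircle law \cite{EKYY} concerns the resolvent of $M/\sqrt d$ at bulk energies, with imaginary part $\eta\ge N^{-1+o(1)}$. It states that, with overwhelming probability, this resolvent differs entrywise by at most $N^{o(1)}(N\eta)^{-1/2}$ from the identity times the Stieltjes transform of the semicircle. This gives (\ref{abs}), and it gives the trace in (\ref{far}) by the proof of Lemma~\ref{l:far}.

Put $\mathsf C_{xy}=M_{xy}^2+\delta_{xy}$, and let $\circ$ be the entrywise product. Then
\begin{equation}\label{comp}
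\sum_eJ_eTJ_e=\Tr T-\mathsf C\circ T^{\mathsf T},\qquad\sum_e\Tr J_eT\,\Tr J_eT'=\Tr TT'-\Tr(\mathsf C\circ T^{\mathsf T})T' .
\end{equation}
The matrix Bernstein inequality \cite[Chapter 6]{Tr} gives $\|\mathsf C\|\le N^{1/2+o(1)}$ with overwhelming probability. Applied at fixed $\nb$, it also gives $\|V_2\|\prec1$ and the error bound in (\ref{taylor}). Schur's inequality states that
\[
\|\mathsf C\circ T^{\mathsf T}\|\le\|\mathsf C\|\big(\max_x|T|_{xx}\,\max_x|T^*|_{xx}\big)^{1/2}.
\]
By (\ref{abs}), the terms containing $\mathsf C$ are therefore $O(N^{-1/2+o(1)})$ when $T$ and $T'$ are among $(X-w)^{-1}$, $U^2$, $X_\sQ^{-1}$ and the matrices $\psi_\beta\psi_\alpha^*$ of the window.

Since $\pi^2\rho^2N/\kappa=1+O(1/N)$, the identities (\ref{comp}) now give (\ref{L1}), (\ref{L2}) and $\|\mathcal S(U^2)\|\prec1$. They also show that the covariance of $\sP V^{(j)}\sP$ is that of the GUE up to $N^{-1/2+o(1)}$. This suffices for (\ref{couple}) and for the bound on $\mathcal Q$. The cross-covariances for $\Phi$ and $\Phi'$ are bounded like the terms containing $\mathsf C$, with $M\circ M'$ and $M\circ\overline{M'}$ in its place. The last bound in (\ref{in1}) is the same second-moment computation as before. Finally, on the window both $\E_\nb V_2$ and $\mathcal S(X_\sQ^{-1})$ equal $-\mu|\tau|^2+o(1)$, so $\|\CE_0\|=o(1)$. This completes the proofs of Theorems~\ref{t:par} and~\ref{t:bm}.

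\section{Conclusions}

The Brownian motion of the phases is not unitarily invariant, and on a graph of fixed degree it has very few degrees of freedom. Under (S) or (C) it nevertheless acts on the bulk levels, in the limit, exactly as Dyson's motion does. The graph enters only through the density $\rho$ and the constant $\kappa$. In the sparse case the invariance is restored by Lemma~\ref{l:iso}: exact $U(1)$ symmetry and classical mixing together imply symmetry under rotations that mix distant parts of the graph.

Our results give no rate of convergence. They do not cover the spectral edge, bipartite graphs, intermediate degrees or non-uniform phases. Theorem~\ref{t:par} concerns typical directions rather than every prescribed one. Some restriction is necessary, because a pure gauge does not move the spectrum at all. We expect the theorem to hold for every sufficiently spread-out direction orthogonal to the pure gauges, but we have not proved this.

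\end{document}
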